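# A Safeguarded Dwindling Filter Algorithm Whose Bounded Runs Converge under MFCQ, without a Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** The global convergence theorem of Gu and Zhu for their dwindling filter method asserts that the SQP directions tend to zero. Convergence of the iterates is a hypothesis of their local theory. We change the line search, add a restart rule, and prove that the whole sequence converges to one KKT point. The standing assumptions remain $C^2$ data, bounded iterates, bounded and uniformly positive definite matrices, and MFCQ, also at infeasible points. No Łojasiewicz inequality, convexity or isolated solution is required. For $C^s$ data in $n$ variables, $s\ge2$, a tolerance $\epsilon$ is reached in $O(\epsilon^{-2})$ iterations and, up to logarithms, $O(\epsilon^{-\max\{2,(n-1)/s\}})$ evaluations of derivatives of order below $s$. The exponent $(n-1)/s$ comes from a grid search, and no deterministic or randomized method whose iterates always converge can lower it. Only finitely many restarts occur if the data are analytic or the limit is nondegenerate. In the latter case the Dennis–Moré condition gives a Q-superlinear rate.

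**Keywords** Dwindling filter, Modified subproblem, Convergence of iterates, Evaluation complexity, Constrained optimization

**2020 MR Subject Classification** 49M37, 65K05, 90C30, 90C60

## 1 Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j\in I=\{1,\dots,m\},\tag{1.1}$$

in which $f,g_j\in C^s(\mathbb R^n)$ for an integer $s\ge2$. Its feasible set is denoted by $F$.

The linearized constraints in sequential quadratic programming (SQP) may be inconsistent, and Zhou [18] relaxed them so that a step always exists. Gu and Zhu [11] combined this subproblem with the dwindling version, due to Chen and Sun [7], of the filter of Fletcher and Leyffer [9]. Their main theorem [11, Theorem 3.1] states that the directions $d_k$ tend to zero. This allows the iterates to wander along a continuum of KKT points, and their superlinear rate is accordingly derived under the hypothesis $x_k\to x_*$.

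Other work has weakened the constraint qualifications in filter methods [15, 16], unified the step computation [10], and given $O(\epsilon^{-2})$ iteration bounds for related methods [8, 13]. These global guarantees concern accumulation points or residuals. Convergence of the whole sequence is known under additional structure, such as an isolated accumulation point or a Łojasiewicz inequality. The closest result is that of Bolte and Pauwels [5], for SQP methods on semialgebraic and tame programs. For general smooth functions, descent methods can fail to converge even without constraints [1].

We remove the need for such structure and determine the cost of doing so. For a modified dwindling filter algorithm without a restoration phase, under Assumption 3.1 (bounded iterates, uniformly positive definite bounded matrices, and MFCQ), we prove the following.

1. The whole sequence converges to a KKT point (Theorem 3.1).
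2. The stopping test of [11] is met after $O(\epsilon^{-2}+(\epsilon^{-1}\ln^3\epsilon^{-1})^{(n-1)/s})$ evaluations (Theorem 3.2).
3. The restart rule acts only finitely often for analytic data (Theorem 4.1). Under the other local hypotheses of [11], the rate is Q-superlinear without assuming $x_k\to x_*$ (Theorem 4.2).

Theorem 5.1 shows that the exponent in item 2 is optimal for $n\ge2s+1$ among all methods with convergent iterates. Thus, for $C^2$ problems, convergence of the iterates is compatible with the usual bound $\epsilon^{-2}$, up to logarithms, exactly when $n\le5$.

Several ingredients are borrowed. Grids on hyperplanes were used in [6, 12] to trap an approximate stationary point for a fixed tolerance. Selecting the first surviving dyadic cube is the classical leftmost-branch argument associated with König's lemma, which can also make an exhaustive global search converge. Hidden paths are a standard source of lower bounds for local search [2, 17]. To our knowledge, the convergence theorem for an SQP method and the matching exponents are new.

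Section 2 presents the algorithm. Sections 3 and 4 treat global and local convergence, and Section 5 contains the lower bound.

## 2 Description of the Algorithm

Put

$$h(x)=\max\{0,g_j(x):j\in I\},\qquad \Psi^*(x,d)=\max_{j\in I}\{g_j(x)+\nabla g_j(x)^{\rm T}d\}.$$

Let $z(x)$ minimize $\Psi^*(x,z)$ over $\|z\|_\infty\le1$, which is a linear program, and set $\Psi^0(x)=\max\{0,\Psi^*(x,z(x))\}$. With $L_k=\{j:g_j(x_k)\ge h(x_k)-\epsilon_0\}$, the direction $d_k$ solves Zhou's subproblem

$$\min\ \nabla f(x_k)^{\rm T}d+\tfrac12d^{\rm T}H_kd\quad\text{s.t.}\quad g_j(x_k)+\nabla g_j(x_k)^{\rm T}d\le\Psi^0(x_k),\quad j\in L_k.\tag{2.1}$$

The vector $z(x_k)$ is feasible for (2.1).

**Definition 2.1** *The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x$ if some $z$ satisfies $\nabla g_j(x)^{\rm T}z<0$ for all $j$ with $g_j(x)=h(x)$.*

**Definition 2.2** (see [7]) *A dwindling function is a continuous increasing map $\phi:[0,1]\to[0,1]$ that is positive on $(0,1]$, with $\phi(1)=1$ and $\phi(\alpha)=o(\alpha)$ as $\alpha\to0$.*

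We use a second-order correction of the kind found in [11, 14]. Let $A_k$ be the active set of (2.1), and let $d_k^{\rm soc}$ be the least-norm solution of

$$\nabla g_j(x_k)^{\rm T}d=-\|d_k\|^{5/2}-g_j(x_k+d_k),\quad j\in A_k.$$

Set $d_k^{\rm soc}=0$ if there is no solution of norm at most $\|d_k\|$. The trial points are

$$x_k(1)=x_k+d_k+d_k^{\rm soc},\qquad x_k(\alpha)=x_k+\alpha d_k+\alpha^{3/2}\|d_k\|^2z(x_k)\quad(\alpha<1).$$

Iterations are grouped into stages $i=1,2,\dots$, with parameters

$$r_i=2^{-i},\qquad\delta_i=i^2r_i^s,\qquad\widetilde h_i=\widetilde h\,(2r_i)^{4s}.$$

In stage $i$, the point $y=x_k(\alpha)$ is *acceptable* if

$$f(y)\le f(x_k)+\eta\phi(\alpha)\nabla f(x_k)^{\rm T}d_k+\sqrt{h(x_k)}\tag{2.2}$$

and one of two further tests holds. The first is

$$h(y)\le(1-\eta\phi(\alpha))h(x_k).\tag{2.3}$$

The second requires $h(y)\le\widetilde h_i$ and, for every pair $(h',f')$ in the filter $\mathcal F$,

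$$h(y)\le(1-\eta\phi(\alpha))h'\quad\text{or}\quad f(y)\le f'-\frac{\eta\phi(\alpha)}{1+|\ln h'|}.\tag{2.4}$$

A stage ends when it has travelled far for little decrease in $f$. The algorithm also stores a feasible point $b$, called the *record*.

**Algorithm 2.1** Choose $x_0$, $\widetilde h>h(x_0)$, $\eta\in(0,\frac12)$, $\epsilon_0>0$, $\rho>0$ and a dwindling function $\phi$. Set $k=0$, $i=1$, $y_1=x_0$, $\sigma=0$ and $\mathcal F=\emptyset$.

**Step 1** Evaluate the data at $x_k$, choose $H_k$, and compute $z(x_k)$, $d_k$ and $d_k^{\rm soc}$.

**Step 2** Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ for which $x_k^+=x_k(\alpha_k)$ is acceptable. If $x_k^+$ violates (2.3), add $(h(x_k^+),f(x_k^+))$ to $\mathcal F$.

**Step 3** Increase $\sigma$ by $\|d_k\|$. Go to Step 4 if

$$\sigma\ge\frac\rho i\Big(1+\frac{\max\{0,f(y_i)-f(x_k^+)\}}{\delta_i}\Big)\tag{2.5}$$

and the point $\widehat x_k=x_k^++\sqrt{h(x_k^+)}\,z(x_k^+)$ is feasible. Otherwise set $x_{k+1}=x_k^+$, increase $k$ by one and go to Step 1.

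**Step 4** Set $b=\widehat x_k$ if there is no record yet or if $f(\widehat x_k)<f(b)$. Increase $i$ by one and obtain $y_i$ from Algorithm 2.2. Set $x_{k+1}=y_i$ and $\sigma=0$, increase $k$ by one and go to Step 1.

It remains to describe the restart. For $p\ge0$, a *$p$-cube* is a set $2^{-p}(v+[0,1]^n)$ with $v\in\mathbb Z^n$. Order the $0$-cubes lexicographically by $v$. Order the $(p+1)$-cubes first by the $p$-cubes containing them, and then lexicographically.

Let $Q_p$ be the $p$-cube with $v=\lfloor2^pb\rfloor$, which contains $b$. Let $Q_{-1}=[-R,R]^n$ with $R=2+\lceil\max_{l\le k}\|x_l\|_\infty\rceil$. The *wall* at level $p\ge0$ is

$$W_p=\{x\in Q_{p-1}:\text{some coordinate of }x\text{ lies in }2^{-p}\mathbb Z\}.$$

For an $i$-cube $D$ with centre $c_D$, let $\widetilde f,\widetilde g_j$ be the Taylor polynomials of degree $s-1$ at $c_D$, and consider

$$\min\ \widetilde f(y)\quad\text{s.t.}\quad\widetilde g_j(y)\le-i\,r_i^s\ \ (j\in I),\quad\|y-c_D\|_\infty\le r_i.\tag{2.6}$$

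For $s=2$ this is a linear program. If (2.6) is consistent, take a global solution $y_D$. We call it the *candidate* of $D$ if $y_D\in F$. The cube *passes* if it has a candidate with $f(y_D)\le f(b)+\delta_i$.

**Algorithm 2.2** For $p=0,1,\dots,i$, examine all $i$-cubes that meet $W_p$. At the first level where some cube passes, do the following and exit.

(1) Replace $b$ by a point of least $f$-value among $b$ and the candidates of this level.

(2) Return $y_i=y_D$, where $D$ is the first cube of this level that passes for the new $b$.

If no cube passes at any level, return $y_i=b$.

In every case $y_i\in F$ and $f(y_i)\le f(b)+\delta_i$ for $i\ge2$. Hence $h(x_k)$ and $h(x_k^+)$ are at most $\widetilde h_i$ throughout stage $i$.

We analyse the infinite run. An *evaluation* returns, at one point, the values and the derivatives of order below $s$ of all the data. Let $T_\epsilon$ count the evaluations up to the first iterate that satisfies the stopping test of [11],

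$$\|d_k\|+h(x_k)\le\epsilon.\tag{2.7}$$

**Remark 2.1** The analysis in [11] uses a direction that decreases both $f$ and the violated constraints. No such direction exists at $x<0$ for the problem $\min\{x:-x\le0\}$. This is why (2.2) lets $f$ increase at infeasible points. We use no lemma from [11].

## 3 Global Convergence

**Assumption 3.1**

(1) The functions $f$ and $g_j$ belong to $C^s(\mathbb R^n)$, where $s\ge2$.

(2) The sequence $\{x_k\}$ is bounded.

(3) The matrices $H_k$ lie in a compact set $\Sigma$ of symmetric positive definite matrices.

(4) MFCQ holds at every $x$ with $h(x)\le\widetilde h$.

This assumption is in force throughout Sections 3 and 4. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and the run, but not on $k$, $i$ or $\epsilon$. Define $\chi_k\ge0$ by

$$\chi_k^2=\|d_k\|^2+|\nabla f(x_k)^{\rm T}d_k|+h(x_k).$$

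**Lemma 3.1** *All evaluation points and examined cubes lie in a closed ball $U$. There are $\kappa,t_0>0$ such that, for $x\in U$ with $h(x)\le\widetilde h$, $j\in I$ and $0\le t\le t_0$,*

$$\Psi^*(x,z(x))\le h(x)-\kappa,\qquad g_j(x+tz(x))\le h(x)-\kappa t/2.\tag{3.1}$$

**Proof** Comparison with $z(x_k)$ in (2.1) shows that $\{d_k\}$ is bounded. So are the trial points, the points $\widehat x_k$ and the number $R$. A record obtained at level $0$ lies within a bounded distance of $Q_{-1}$. A record obtained at a higher level lies within a bounded distance of the iterate $y_i$. Hence the records, the examined cubes and the points $y_D$ are bounded.

By MFCQ the continuous function $h(x)-\Psi^*(x,z(x))$ is positive on the compact set $U\cap\{h\le\widetilde h\}$. This gives $\kappa$. Convexity of $\Psi^*(x,\cdot)$ and Taylor's formula give $g_j(x+tz(x))\le h(x)-\kappa t+Ct^2$ for $t\le1$. □

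**Lemma 3.2** *There is $\underline\alpha>0$ with $\alpha_k\ge\underline\alpha$ for all $k$. Moreover,*

$$\|x_k^+-x_k\|\le C\|d_k\|,\qquad f(x_k^+)\le f(x_k)-c\chi_k^2+C\sqrt{h(x_k)}.\tag{3.2}$$

**Proof** We drop the index $k$ and the argument $x_k$. By (3.1), the vector $tz$ with $t=\min\{1,h/\kappa\}$ is feasible for (2.1). Comparison with it gives $\nabla f^{\rm T}d\le-c\|d\|^2+Ch$. In particular $|\nabla f^{\rm T}d|\le-\nabla f^{\rm T}d+Ch$, and therefore

$$\nabla f^{\rm T}d\le-c\chi^2+Ch.\tag{3.3}$$

Also $\Psi^0\le\max\{0,h-\kappa\}\le(1-c)h$, because $h\le\widetilde h$.

Let $\alpha$ be small and put $\mu=\alpha^{3/2}\|d\|^2$. For $j\in L_k$,

$$g_j(x_k(\alpha))\le(1-\alpha-\mu)h+\alpha\Psi^0+\mu(h-\kappa)+C\alpha^2\|d\|^2\le(1-c\alpha)h.$$

For $j\notin L_k$ we have $g_j(x_k(\alpha))\le h-\epsilon_0+C\alpha\le(1-c\alpha)h$. Since $\phi(\alpha)=o(\alpha)$, test (2.3) holds. By (3.3),

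$$f(x_k(\alpha))-f-\eta\phi(\alpha)\nabla f^{\rm T}d\le-c\alpha\chi^2+C\alpha h+C\alpha^{3/2}\|d\|^2\le\sqrt h,$$

which is (2.2). The required smallness of $\alpha$ does not depend on $k$. Finally, (3.2) follows from the form of the trial points, (2.2) and (3.3). □

Applied at a single point, this argument also shows that every line search terminates.

**Lemma 3.3** *There are $e_k\ge0$, with $\sum_ke_k^\beta<\infty$ for every $\beta>0$, such that*

$$f(x_{k+1})\le f(x_k)-c\chi_k^2+e_k.\tag{3.4}$$

*If $k\le l$ belong to the same stage $i\ge2$, then*

$$f(x_l^+)\le f(x_k)-c\sum_{\nu=k}^l\|d_\nu\|^2+Cr_i^s.\tag{3.5}$$

*Furthermore, $\sum_k\chi_k^2<\infty$, both $x_k^+-x_k$ and $\widehat x_k-x_k$ tend to zero, and $\widehat x_k\in F$ for all large $k$.*

**Proof** Put $\vartheta=\eta\phi(\underline\alpha)$ and $\ell_\nu=(1-\vartheta)^\nu\widetilde h$. If two filter entries have violations in $(\ell_{\nu+1},\ell_\nu]$, the later one fails the first alternative of (2.4). Its $f$-value is therefore smaller by at least $c/(\nu+1)$. Since $f$ is bounded on $U$, this interval contains at most $C(\nu+1)$ entries. Consequently, summing over all entries ever made,

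$$\sum_{h'\le t}(h')^\beta\le C_\beta t^{\beta/2}\qquad(0<t\le\widetilde h,\ \beta>0).$$

A step that makes no entry multiplies $h$ by at most $1-\vartheta$, and each stage $i\ge2$ starts with $h=0$. Summing geometric series gives

$$\sum_k\big(h(x_k)^\beta+h(x_k^+)^\beta\big)<\infty,\qquad\sum_{k\text{ in stage }i}\sqrt{h(x_k)}\le C\widetilde h_i^{1/4}\le Cr_i^s\quad(i\ge2).$$

The second bound and (3.2) prove (3.5).

If $x_{k+1}=y_i$ is a restart point, then

$$f(x_{k+1})\le f(\widehat x_k)+\delta_i\le f(x_k^+)+C\sqrt{h(x_k^+)}+\delta_i.$$

Together with (3.2) and $\sum_i\delta_i^\beta<\infty$, this proves (3.4). Summation gives $\sum_k\chi_k^2<\infty$. The remaining claims follow from $d_k\to0$, $h(x_k^+)\to0$ and (3.1). □

**Lemma 3.4** *For large $k$ we have $\Psi^0(x_k)=0$, and the multipliers $\lambda^k$ of (2.1) are bounded. Every accumulation point of $\{x_k\}$ is a KKT point.*

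**Proof** Once $h(x_k)\le\kappa/2$, we have $\Psi^*(x_k,z(x_k))\le-\kappa/2$. With $\lambda_j^k=0$ for $j\notin L_k$, the optimality conditions are $\lambda^k\ge0$ and

$$\nabla f(x_k)+H_kd_k+\sum_j\lambda_j^k\nabla g_j(x_k)=0,\qquad\lambda_j^k\big(g_j(x_k)+\nabla g_j(x_k)^{\rm T}d_k\big)=0.\tag{3.6}$$

Multiplying the first equation by $z(x_k)-d_k$ and using the second gives $\frac\kappa2\sum_j\lambda_j^k\le C$. Now pass to the limit in (3.6), using $d_k\to0$ and $h(x_k)\to0$. □

**Lemma 3.5** *For all large $i$, if an examined $i$-cube $D$ contains a point $x\in F$, then $D$ has a candidate and $f(y_D)\le f(x)+\delta_i$.*

**Proof** The Taylor errors in (2.6) are at most $Cr_i^s$. Put $t=4ir_i^s/\kappa$ and $x'=x+tz(x)$. For large $i$ we have $t\le\min\{t_0,r_i/2\}$, so $\|x'-c_D\|_\infty\le r_i$ and $g_j(x')\le-2ir_i^s$. Thus $x'$ is feasible for (2.6). It follows that $g_j(y_D)\le(C-i)r_i^s\le0$ and

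$$f(y_D)\le f(x')+Cr_i^s\le f(x)+Cir_i^s\le f(x)+\delta_i.\qquad\square$$

**Theorem 3.1** *Under Assumption 3.1, the whole sequence $\{x_k\}$ generated by Algorithm 2.1 converges to a KKT point $x_*$ of (1.1), and*

$$\sum_k\big(\|d_k\|^2+h(x_k)\big)<\infty.$$

**Proof** By Lemmas 3.3 and 3.4, only convergence remains to be shown.

Suppose there is a last stage. Since $\widehat x_k\in F$ for large $k$, test (2.5) fails for all large $k$. Its right side is bounded, so $\sum_k\|d_k\|<\infty$, and $\{x_k\}$ converges by (3.2).

Now suppose there are infinitely many stages. Let $b_i$ and $b_i'$ be the records before and after the call of Algorithm 2.2 that produces $y_i$. Their $f$-values decrease to a limit $f_\infty$. Put

$$Z=\{x\in F:f(x)\le f_\infty\}.$$

By (3.5) and $f(y_i)\le f(b_i')+\delta_i$, every accumulation point of $\{x_k\}$ lies in $Z$. The same holds for the records, and for candidates of passing cubes as $i\to\infty$.

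Consider the following statement.

$(P_p)$ *For all large $i$, Algorithm 2.2 reaches level $p$, and $Q_{p-1}$ does not depend on $i$.*

The integer $R$ is nondecreasing and bounded, so $(P_0)$ holds. Assume $(P_p)$. Then $W_p$ is eventually a fixed compact set $W$.

**Case 1** $W\cap Z\ne\emptyset$. We show that $\{x_k\}$ converges.

By Lemma 3.5, for large $i$ every $i$-cube meeting $W\cap Z$ has a candidate of value at most $f_\infty+\delta_i$. Such a cube passes both before and after the record is updated. Hence Algorithm 2.2 exits at level $p$, and

$$f(y_i)\le f(b_i')+\delta_i\le f_\infty+2\delta_i.\tag{3.7}$$

Fix $l$, and let $E$ be the first $l$-cube that meets $W\cap Z$. For large $i$ it contains a passing $i$-cube. Only finitely many earlier $l$-cubes meet $W$. None of them contains a passing cube of level $p$ for infinitely many $i$, since the candidates would then accumulate at a point of $W\cap Z$ in that $l$-cube. By the choice of the order, the first passing cube lies in $E$ for all large $i$. Thus $\operatorname{dist}(y_i,E)\to0$. Since $l$ is arbitrary, $\{y_i\}$ is a Cauchy sequence.

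Let $k$ be the last iteration of a late stage $i$. From (3.5) and $h(x_k^+)\le\widetilde h_i$,

$$f(x_k)\ge f(\widehat x_k)-Cr_i^s\ge f_\infty-Cr_i^s.$$

With (3.7) this gives $f(y_i)-f(x_k)\le C\delta_i$. If the stage has more than one iteration, then $x_k=x_{k-1}^+$ and (2.5) failed at iteration $k-1$. At that iteration, therefore, $\sigma\le C/i$. By (3.2), all iterates of stage $i$ lie within $C/i$ of $y_i$. Hence $\{x_k\}$ converges.

**Case 2** $W\cap Z=\emptyset$. We show that $(P_{p+1})$ holds and that all late iterates lie in one $p$-cube.

For large $i$ no cube passes at level $p$. There is also $\varsigma>0$ such that all late iterates and records are at distance more than $\varsigma$ from $W$. Let $Q^i$ be the cube $Q_p$ determined by $b_i$. Both $y_i$ and $b_i'$ lie within $\frac32r_i$ of $Q^i$ in the maximum norm, since each of them equals $b_i$ or comes from a deeper level.

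We have $Q^i\subset Q_{p-1}$ for large $i$. This is clear for $p\ge1$, and for $p=0$ it follows because the final value of $R$ is at least $\|y_i\|_\infty+2$. Thus $\partial Q^i\subset W$, and $y_i$ and $b_i'$ are interior to $Q^i$.

By Lemma 3.3, the distances from $x_k$ to $x_k^+$ and to $\widehat x_k$ are eventually below $\varsigma$. So all iterates of stage $i$, and its final point $\widehat x_k$, are interior to $Q^i$. Hence $b_{i+1}$ is interior to $Q^i$, and $Q^{i+1}=Q^i$. This proves both claims.

If Case 1 occurs for some $p$, we are done. Otherwise, for every $p$ a tail of $\{x_k\}$ lies in a single $p$-cube, and $\{x_k\}$ is a Cauchy sequence. □

**Theorem 3.2** *Under Assumption 3.1, as $\epsilon\to0$, test (2.7) is met after $O(\epsilon^{-2})$ iterations and $O(\ln\epsilon^{-1})$ restarts, and*

$$T_\epsilon=O\Big(\epsilon^{-2}+\big(\epsilon^{-1}\ln^3\epsilon^{-1}\big)^{(n-1)/s}\Big).$$

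**Proof** The iteration bound follows from $\sum_k(\|d_k\|+h(x_k))^2<\infty$. By Lemma 3.2, each iteration needs $O(1)$ evaluations outside Algorithm 2.2.

Let stage $i\ge2$ end at iteration $k$, before (2.7) has been met. We claim that

$$\epsilon\le Ci\delta_i=Ci^32^{-si}.\tag{3.8}$$

This is clear if $\widetilde h_i>\epsilon/2$. Otherwise all directions of the stage have norm above $\epsilon/2$. Then (3.5) and (2.5) give

$$c\epsilon\sigma\le f(y_i)-f(x_k^+)+Cr_i^s\le Ci\delta_i\sigma,$$

which proves (3.8). Hence $i=O(\ln\epsilon^{-1})$ and $2^{si}=O(\epsilon^{-1}\ln^3\epsilon^{-1})$.

At most $C2^{(i-p)(n-1)}$ of the $i$-cubes meet $W_p$, and each costs at most two evaluations. So the call producing $y_i$ costs $O(2^{i(n-1)}+i)$ evaluations. Summing over the calls completes the proof. □

**Remark 3.1** With $s=2$, Theorem 3.1 gives the conclusions $d_k\to0$ and $h(x_k)\to0$ of [11], together with convergence of $\{x_k\}$. In this case the algorithm uses only first derivatives. It never needs $\kappa$ or a Lipschitz constant.

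## 4 Local Convergence

Let $x_*$ be the limit given by Theorem 3.1, and let $N_F$ denote the Fréchet normal cone. We first show that restarts cease under a Łojasiewicz inequality, that is, when for some $\theta\in[\frac12,1)$,

$$|f(y)-f(x_*)|^\theta\le C\|v\|\quad\text{for all }y\in F\text{ near }x_*\text{ and all }v\in\nabla f(y)+N_F(y).\tag{4.1}$$

By [4, Theorem 3.1], a subanalytic function that has closed domain and is continuous on it satisfies such an inequality near each critical point, with $v$ ranging over its subgradients. Apply this to the sum of $f$ and the indicator function of $F$. It follows that (4.1) holds for real analytic or semialgebraic data.

Write $\mathcal L(x,\lambda)=f(x)+\lambda^{\rm T}g(x)$. From (3.6), for large $k$,

$$(\lambda^k)^{\rm T}g(x_k)=\nabla f(x_k)^{\rm T}d_k+d_k^{\rm T}H_kd_k.\tag{4.2}$$

**Theorem 4.1** *If Assumption 3.1 and (4.1) hold, then there are finitely many restarts and $\sum_k\|x_{k+1}-x_k\|<\infty$.*

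**Proof** Let $k$ be large. By (3.6) and (4.2), there is a constant $M$ such that every $y\in F$ with $\|y-x_k\|\le1$ satisfies

$$f(y)\ge\mathcal L(y,\lambda^k)\ge f(x_k)-C\chi_k^2-M\|y-x_k\|^2.$$

Let $y$ minimize $f+(M+1)\|\cdot-x_k\|^2$ over these points. By (3.1), the point $x_k+2\kappa^{-1}h(x_k)z(x_k)$ is feasible, so the minimum is at most $f(x_k)+Ch(x_k)$. Hence $\|y-x_k\|\le C\chi_k<1$ and $|f(y)-f(x_k)|\le C\chi_k^2$.

Put $\Delta_k=f(x_k)-f(x_*)$. Applying (4.1) with $v=2(M+1)(x_k-y)$ yields $|\Delta_k|^\theta\le C\chi_k$.

We now use the usual telescoping argument (see [1, 5]), with error terms. The increasing function $\omega(t)=\operatorname{sign}(t)|t|^{1-\theta}$ satisfies $\omega(t+e)\le\omega(t)+2e^{1-\theta}$ for $e\ge0$. If $\chi_k>0$, then

$$\omega(\Delta_k)-\omega(\Delta_k-c\chi_k^2)\ge\frac{(1-\theta)c\chi_k^2}{(|\Delta_k|+c\chi_k^2)^\theta}\ge c'\chi_k$$

for a constant $c'>0$. Thus (3.4) gives

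$$c'\chi_k\le\omega(\Delta_k)-\omega(\Delta_{k+1})+2e_k^{1-\theta},$$

and $\sum_k\|d_k\|<\infty$. A completed stage $i$ contributes at least $\rho/i$ to this sum, so only finitely many stages are completed. The last claim follows from (3.2). □

**Assumption 4.1**

(1) At $x_*$, the gradients $\nabla g_j(x_*)$, $j\in I^*=\{j:g_j(x_*)=0\}$, are linearly independent, and the multiplier $\lambda^*$ is positive on $I^*$.

(2) The matrix $B=\nabla^2_{xx}\mathcal L(x_*,\lambda^*)$ is positive definite on the subspace orthogonal to these gradients.

(3) $\|(H_k-B)d_k\|=o(\|d_k\|)$.

This is [11, Assumption 4.1] without the hypothesis that the iterates converge.

**Theorem 4.2** *Under Assumptions 3.1 and 4.1, $x_{k+1}=x_k+d_k+d_k^{\rm soc}$ for all large $k$, and $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.*

**Proof** By parts (1) and (2), the map $(x,\lambda_{I^*})\mapsto(\nabla_x\mathcal L,g_{I^*})$ has a nonsingular Jacobian at the solution. Let $y\in F$ be near $x_*$, and let $v\in\nabla f(y)+N_F(y)$ be small. Then $v=\nabla_x\mathcal L(y,\lambda)$ with a complementary multiplier $\lambda$ near $\lambda^*$, so $g_{I^*}(y)=0$. The inverse function theorem gives $\|y-x_*\|\le C\|v\|$. Hence

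$$|f(y)-f(x_*)|=|\mathcal L(y,\lambda^*)-\mathcal L(x_*,\lambda^*)|\le C\|v\|^2.$$

For $v$ bounded away from zero this inequality is trivial. So (4.1) holds with $\theta=\frac12$, and restarts cease by Theorem 4.1.

The next step is classical [3]. By (3.6) and part (1), $\lambda^k\to\lambda^*$ and $A_k=I^*$ for large $k$. Let $G_k$ have the columns $\nabla g_j(x_k)$, $j\in I^*$. Expanding (3.6) and using part (3), we obtain

$$\begin{pmatrix}B&G_k\\G_k^{\rm T}&0\end{pmatrix}\begin{pmatrix}x_k+d_k-x_*\\(\lambda^k-\lambda^*)_{I^*}\end{pmatrix}=o(\|x_k-x_*\|+\|d_k\|).$$

The matrices have bounded inverses. Thus $\|d_k\|=(1+o(1))\|x_k-x_*\|$ and $x_k+d_k-x_*=o(\|d_k\|)$.

Since $g_{I^*}(x_k+d_k)=O(\|d_k\|^2)$, the correction exists and is $O(\|d_k\|^2)$. For $j\in I^*$,

$$g_j(x_k(1))=-\|d_k\|^{5/2}+O(\|d_k\|^3)\le0.$$

The other constraints hold by continuity, so $x_k(1)$ is feasible and satisfies (2.3).

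Expanding $\mathcal L(\cdot,\lambda^*)$ at $x_*$ gives

$$f(x_k(1))-f(x_*)=o(\|d_k\|^2),$$

$$f(x_k)-f(x_*)=\tfrac12d_k^{\rm T}H_kd_k-(\lambda^*)^{\rm T}g(x_k)+o(\|d_k\|^2).$$

With (4.2) we get

$$f(x_k(1))-f(x_k)-\eta\nabla f(x_k)^{\rm T}d_k=(\eta-\tfrac12)d_k^{\rm T}H_kd_k+(\lambda^*-\eta\lambda^k)^{\rm T}g(x_k)+o(\|d_k\|^2).$$

For large $k$ we have $\lambda^*-\eta\lambda^k\ge0$, so the right side is at most $Ch(x_k)\le\sqrt{h(x_k)}$. Hence (2.2) holds and $x_{k+1}=x_k(1)$. The rate follows from $x_k(1)-x_*=o(\|d_k\|)$. □

## 5 Worst-Case Examples

We now show that the cost of the grid search cannot be avoided. Let $n\ge2$, write $x=(t,\zeta)\in\mathbb R\times\mathbb R^{n-1}$, and take as constraints the $2n$ bounds defining

$$X=[0,1]\times[-1,1]^{n-1}.$$

MFCQ holds everywhere and $\{h\le\widetilde h\}$ is bounded. So Theorems 3.1 and 3.2 apply to every $f\in C^s(\mathbb R^n)$.

A *method* chooses a sequence of evaluation points, each as a measurable function of the earlier answers and a random seed. An answer may contain the value of $f$ and all its derivatives up to order $s$. A subsequence of the evaluation points is designated as the iterates. The number $T_\epsilon$ is defined by (2.1) and (2.7), with any matrices from $\Sigma$.

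**Theorem 5.1** *Let $n,s\ge2$, and let $N(\epsilon)>0$ satisfy $N(\epsilon)=o(\epsilon^{-(n-1)/s})$ as $\epsilon\to0$. For every method there is $f\in C^s(\mathbb R^n)$, with all partial derivatives of order at most $s$ bounded by $2$, such that on the problem $\min_Xf$, with probability one, either the iterates do not converge or*

$$\limsup_{\epsilon\to0}T_\epsilon/N(\epsilon)=\infty.$$

The function will have nested valleys that run in the $t$-direction and slope alternately towards $t=0$ and $t=1$. Each valley is too thin to be found quickly by sampling, and it winds too often to be followed quickly from its entrance.

Let $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and

$$\psi(u)=\frac{e^{-1/u}}{e^{-1/u}+e^{-1/(1-u)}}\qquad(0<u<1).$$

Then $\psi\in C^\infty$, $\psi'>0$ on $(0,1)$, and $\psi\le\psi'$ on $(-\infty,\frac12]$. Put $\tau_i=t$ for even $i$ and $\tau_i=1-t$ for odd $i$.

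Set $w_0=n$ and $\gamma_0=0$. Valley $i\ge1$ has deterministic parameters $w_i,a_i,a_i'>0$ and an integer $J_i$. Let $v_{i,0}=0$. Draw $v_{i,1},\dots,v_{i,J_i}$ uniformly from the ball of radius $w_{i-1}/(4n)$ about $0$ in $\mathbb R^{n-1}$, all draws being independent. Define

$$\gamma_i(t)=\gamma_{i-1}(t)+\sum_{l=1}^{J_i}(v_{i,l}-v_{i,l-1})\,\psi\big(12J_i(\tau_i-\tfrac16)-l+1\big).$$

Thus $\gamma_i=\gamma_{i-1}$ for $\tau_i\le\frac16$, and $\gamma_i=\gamma_{i-1}+v_{i,J_i}$ for $\tau_i\ge\frac14$. Put $u_i=\|\zeta-\gamma_i(t)\|$ and $K_i=\{u_i\le w_i\}$. Let $f=\sum_{i\ge1}f_i$, where

$$f_i=\Big[a_i\psi(\tau_i-\tfrac14)+a_i'\psi\big(\tfrac{1+\tau_i}3\big)\Big]\psi\Big(\frac{u_i}{w_i}-1\Big)+a_i'\,\psi(1-6\tau_i)\,\psi\Big(\frac{u_i-w_i}{w_{i-1}}\Big).\tag{5.1}$$

Call a positive number an *$i$-constant* if it depends only on $n,s,\Sigma,\epsilon_0,i$ and the deterministic parameters of the earlier valleys. We require

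$$w_i\le\frac{w_{i-1}}{16n},\qquad a_i=c_iw_i^s,\qquad a_i'\le a_i,\qquad a_i\le c_0a_{i-1}'\quad(i\ge2).\tag{5.2}$$

Here $c_0$ is a small absolute constant, fixed below.

The term of (5.1) containing $a_i$ is supported where $\gamma_i-\gamma_{i-1}$ is constant. Hence there is an $i$-constant $c_i$ for which its partial derivatives up to order $s$ are bounded by $2^{-i}$, whatever $J_i$ is. After $w_i$ and $J_i$ have been chosen, we take $a_i'$ so small that the rest of (5.1) obeys the same bound for all draws. Then $f$ has the stated smoothness.

By (5.2), the set $\{u_i\le2w_i\}$ lies in the interior of $K_{i-1}$ and in $\{\|\zeta\|\le\frac38\}$. Also $X\subset K_0$, and $f_i$ vanishes with its gradient on $K_i$. Near a point with $u_l\ge2w_l$, each $f_j$ with $j>l$ equals the function of $t$ alone

$$\overline f_j=a_j\psi(\tau_j-\tfrac14)+a_j'\psi\big(\tfrac{1+\tau_j}3\big)+a_j'\psi(1-6\tau_j),$$

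whose derivative is $O(a_j)$. So, if $c_0$ is small enough, then at points of $X$ with $u_l\ge2w_l$ and $\tau_l\ge\frac16$, and for $l\le i\le\infty$,

$$\nabla_\zeta\sum_{j=l}^if_j=0,\qquad a_l\psi'(\tau_l-\tfrac14)<\frac{\partial}{\partial\tau_l}\sum_{j=l}^if_j\le C_0a_l,\tag{5.3}$$

with an absolute constant $C_0$.

**Lemma 5.1** *There is an $i$-constant $c_i'$ with the following property, provided that (5.2) holds for all valleys and $w_i$ is below a suitable $i$-constant. Every point satisfying (2.7) with tolerance $\epsilon_i=c_i'w_i^s$ has either $\tau_i\le\frac25$, or both $\tau_i\ge\frac14$ and $u_i\le3w_i$.*

**Proof** Write $\operatorname{res}_f(x)=\operatorname{dist}(-\nabla f(x),N_X(x))$ and $S=f_1+\dots+f_{i-1}$.

First, $S$ has no KKT point in $X\setminus K_{i-1}$. To see this, let $x\in X\cap(K_{l-1}\setminus K_l)$ with $l\le i-1$. If $u_l<2w_l$ or $\tau_l<\frac16$, then $\nabla_\zeta f_l$ is a positive multiple of $\zeta-\gamma_l(t)$. The vector $\nabla_\zeta f_{l+1}$ is a nonnegative multiple of it, and all other terms have zero $\zeta$-gradient. Moving $\zeta$ towards $\gamma_l(t)$ is then a feasible descent direction. In the remaining case, (5.3) shows that decreasing $\tau_l$ is such a direction.

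Next we claim that, for some $i$-constant $c_i''$,

$$\operatorname{res}_f(x)\ge c_i''a_i\quad\text{if }x\in X,\ \tau_i\ge\tfrac13,\ u_i\ge2w_i.\tag{5.4}$$

At these points (5.3) shows that $f-S$ has zero $\zeta$-gradient and a $\tau_i$-derivative in $[ca_i,C_0a_i]$, with $c$ absolute. This settles the case $i=1$. Let $i\ge2$.

**Case 1** $u_{i-1}\ge\frac32w_{i-1}$. The pairs consisting of a point of $X$ with this property and the draws defining $S$ form a compact set. On it, $\operatorname{res}_S$ is positive and lower semicontinuous, so it is bounded below by an $i$-constant. For small $w_i$, the perturbation $C_0a_i$ is less than half of this constant, and (5.4) follows.

**Case 2** $u_{i-1}<\frac32w_{i-1}$. Here $S=f_{i-1}$ locally, and $\zeta$ is interior to its box. Regard (5.1) for $f_{i-1}$ as a function of $t$ and $u_{i-1}$, and put $q=u_{i-1}/w_{i-1}-1<\frac12$. Up to $i$-constants, its derivative in $u_{i-1}$ is at least $\psi'(q)$, and its derivative in $t$ has modulus at most $\psi(q)\le\psi'(q)$. By the chain rule, $|\partial_tS|\le C_i\|\nabla_\zeta S\|$ with an $i$-constant $C_i$. Now

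$$\operatorname{res}_f(x)\ge\|\nabla_\zeta S\|,\qquad\operatorname{res}_f(x)\ge\partial_{\tau_i}f\ge ca_i-C_i\|\nabla_\zeta S\|,$$

and (5.4) follows again.

Finally, let $x$ satisfy (2.7) with tolerance $\epsilon_i$ and direction $d$. For small $w_i$ we have $\Psi^0(x)=0$ and $x+d\in X$, and the optimality conditions of (2.1) give $\operatorname{res}_f(x+d)\le C\epsilon_i$, where $C$ depends only on $n$ and $\Sigma$. If $c_i'$ is small, (5.4) forces one of two alternatives at $x+d$: either $\tau_i<\frac13$, or $\tau_i\ge\frac13$ and $u_i<2w_i$. The function $u_i$ is Lipschitz with an $i$-constant on $\{\tau_i\ge\frac14\}$, and $\|d\|\le c_i'w_i^s$. This gives the assertion for $x$. □

**Proof of Theorem 5.1** Put $N_i=\lceil iN(\epsilon_i)\rceil$ and $J_i=N_i+1$. Since $\epsilon_i=c_i'w_i^s$, the hypothesis on $N$ gives $N_iw_i^{n-1}\to0$ as $w_i\to0$. We may therefore choose the $w_i$ successively so that (5.2) and Lemma 5.1 apply, the $\epsilon_i$ decrease to zero, and

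$$N_i\,(24n\,w_i/w_{i-1})^{n-1}\le2^{-i}.\tag{5.5}$$

Fix $i$, and condition on the seed and on the draws of all other valleys. Assign to each point the index

$$l(x)=\min\big\{J_i,\max\{0,\lceil12J_i(\tau_i-\tfrac16)\rceil\}\big\}.$$

The answer at $x$ depends only on the $v_{i,l}$ with $l\le l(x)$. If $l(x)\ge1$ and $u_i>2w_i$, then $f$ coincides near $x$ with $\overline f=\sum_{j<i}f_j+\sum_{j\ge i}\overline f_j$, which involves none of the $v_{i,l}$.

Consider an auxiliary run in which evaluation number $\nu$ is answered by $f$ if $l(x)\le\nu$, and by $\overline f$ otherwise. Its $\nu$th point $x$ depends only on $v_{i,1},\dots,v_{i,\nu-1}$. Suppose $l=l(x)>\nu$. Then $\gamma_i(t)-\gamma_{i-1}(t)$ is a convex combination of $v_{i,l-1}$ and $v_{i,l}$. Given the earlier answers, these two vectors are still independent and uniform, and one of them has weight at least $\frac12$. Comparing volumes, the conditional probability of $u_i(x)\le3w_i$ is at most $(24nw_i/w_{i-1})^{n-1}$.

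By (5.5), with probability at least $1-2^{-i}$ this happens for no $\nu\le N_i$. In that event the true and auxiliary runs agree for $N_i$ evaluations. Points with $\tau_i\ge\frac14$ have index $J_i>N_i$. So, by Lemma 5.1, each of the first $N_i$ points that satisfies (2.7) with tolerance $\epsilon_i$ has $\tau_i\le\frac25$.

By the Borel–Cantelli lemma, this almost surely holds for all large $i$. Suppose also that $T_\epsilon=O(N(\epsilon))$. Then $T_{\epsilon_i}\le N_i$ for large $i$. The first iterate meeting the tolerance $\epsilon_i$ therefore has $t\le\frac25$ for even $i$ and $t\ge\frac35$ for odd $i$. The indices of these iterates are nondecreasing in $i$, and consecutive ones differ. They form a subsequence without a limit.

The alternative in the theorem thus holds almost surely with respect to the draws and the seed together. Fubini's theorem provides a fixed $f$. □

**Remark 5.1** Let $n\ge6$. Every method with $T_\epsilon=O(\epsilon^{-2})$ on all these $C^2$ problems has bounded, nonconvergent iterates on one of them. This includes Algorithm 2.1 with the restarts switched off. Hence Theorem 3.1 could not have been obtained by a finer analysis of such a method.

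## 6 Conclusion

Under Assumption 3.1, a restart rule strengthens the conclusion $d_k\to0$ for a dwindling filter method to convergence of the whole sequence. The $O(\epsilon^{-2})$ iteration bound is kept, as is the Q-superlinear rate under Assumption 4.1. For $n\ge2s+1$, the evaluation exponent $(n-1)/s$ is the best possible among methods whose iterates always converge.

These results concern Algorithm 2.1, not the unmodified method of [11], and they are theoretical. A restart has a cost exponential in $n$, for $s>2$ it requires global solutions of the polynomial problems (2.6), and we report no numerical tests. We have not determined the best exponent for $n\le2s$, nor whether the logarithmic factor in Theorem 3.2 is needed.
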